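# On the convergence of stochastic MPC to terminal modes under stationary ergodic disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input-to-state stable system with a stable linear terminal mode is known to converge to that mode in total variation, and to share its time averages, if the disturbances are independent and support, non-singularity and controllability conditions hold. We remove independence and put no mixing condition in its place. The disturbance may be any bounded stationary ergodic sequence in which arbitrarily long runs of small values have positive probability. We compute the exact limit of the worst-case total variation distance to the terminal mode, conditional on past disturbances. For the whole future trajectory this limit is 0 or 1. It is 0 exactly when the response to some finite block of disturbances is non-singular given the others, and the law of large numbers then holds for every integrable function. Without a terminal mode, we prove convergence to a stationary regime under a local rank condition and a local positivity condition on conditional densities. The results are applied to two stochastic Model Predictive Control (MPC) laws.

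## I. Introduction

Stochastic MPC selects inputs by minimizing an expected cost subject to constraints. Additive disturbances keep the state from settling at a point, so long-run performance depends on which stationary regime, if any, the closed loop approaches. The natural candidate is the regime of the terminal linear controller.

Convergence to the terminal law was shown for a particular controller by Lorenzen et al. [3]. Muñoz-Carpintero and Cannon [1, Thm. 4] gave a general theorem for input-to-state stable (ISS) systems with a controllable linear terminal mode and non-singular independent and identically distributed (i.i.d.) disturbances. It asserts convergence in total variation and a law of large numbers for all integrable functions. In [2] they proved almost sure convergence to the minimal robust invariant set, which needs no controllability but does not imply convergence in total variation. These analyses use independence, whereas disturbances such as wind or demand can have long memory or periodic components.

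With dependent disturbances the state is no longer a Markov chain. Hairer and Ohashi [4] and Hairer [5] gave criteria for uniqueness of stationary solutions. Convergence in total variation has been obtained for Gaussian, moving average and autoregressive noise [6]–[8]. For general bounded noise, the closest results we know are those of Kuksin and Shirikyan [9] and Gao and Kuksin [10]. They prove exponential convergence for smooth systems, assuming Lipschitz conditional densities that forget the past exponentially fast.

This paper assumes no decay of memory and no continuity of densities. For ISS systems with a linear terminal mode and bounded stationary ergodic disturbances with long small runs, Theorem 1 gives necessary and sufficient conditions for convergence conditional on the past. It contains [1, Thm. 4] and determines how far its controllability assumption can be relaxed. A new condition is unavoidable, since that theorem can fail when only neighbouring disturbances are dependent. Theorem 2 dispenses with the terminal mode under local rank and positivity conditions. Neither theorem gives a rate, and none holds in this generality, so the rates in [6]–[10] are not superseded.

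Several ingredients come from earlier work. Runs of small disturbances are used as in [1], [2], and non-singularity of a finite response is a classical condition for i.i.d. autoregressions [11]. Varying a block of noise while fixing its future underlies the quasi-Markov property of [4], [5]. Lemma 5 follows the usual route from controllability to overlapping laws [14], and Lemma 6 adapts the martingale argument behind zero–two laws [12], [13].

## II. Mathematical preliminaries

All sets and maps are Borel. The law of $Z$ is $\mathcal L(Z)$, and $\mathcal L_E(Z)=\mathbb P(E\cap\{Z\in\cdot\})$ for an event $E$. For finite measures, $\|\mu-\nu\|=\sup_{\mathcal A}|\mu(\mathcal A)-\nu(\mathcal A)|$. Lebesgue measure is denoted by Leb; on the space $\{0\}$ it is the unit mass. The closed ball of radius $\delta$ about the origin is $\mathbb B_\delta$. We write $w_{<k}=(w_j)_{j<k}$ and $w_{\ge k}=(w_k,w_{k+1},\dots)$.

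### A. Convergence of stochastic sequences

For a sequence $x_k$ and a probability measure $\pi$, the two conclusions of [1, Thm. 4] are

$$\lim_{k\to\infty}\|\mathcal L(x_k)-\pi\|=0,\tag{1}$$

$$\lim_{k\to\infty}\frac1k\sum_{j=1}^k h(x_j)=\int h\,d\pi\quad\text{a.s.},\tag{2}$$

the second for every $\pi$-integrable real function $h$.

We use Birkhoff's ergodic theorem and three standard martingale facts [17].

- Averages of uniformly bounded martingale differences tend to zero a.s.
- If $\mathcal F_k$ increases to $\mathcal F$ and $H$ is bounded and $\mathcal F$-measurable, then $\mathbb E\{H|\mathcal F_k\}\to H$ a.s. (Lévy's theorem).
- If finite measures $\nu,\nu'$ agree on the intersection of decreasing $\sigma$-algebras $\mathcal T_k$, then

$$\sup_{\mathcal A\in\mathcal T_k}|\nu(\mathcal A)-\nu'(\mathcal A)|\to0.\tag{3}$$

The last is reverse martingale convergence for the density of $\nu-\nu'$ with respect to $\nu+\nu'$.

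### B. Conditional singularity

Let $Y$ take values in a standard Borel space and $Z$ in a finite-dimensional vector space. Take the Lebesgue decomposition of $\mathcal L(Y,Z)$ with respect to $\mathcal L(Y)\otimes\mathrm{Leb}$. Let $p(y,z)$ be the density of the absolutely continuous part, and $N$ a null set carrying the singular part. After discarding an $\mathcal L(Y)$-null set of values $y$, every section $N_y$ is Lebesgue null. For almost every $y$, the function $p(y,\cdot)$ is the density of the absolutely continuous part of the law of $Z$ given $Y=y$.

**Definition 1 (Singular mass).** Put $\operatorname{sing}(Z|Y)=\mathbb P\{(Y,Z)\in N\}$. An event $E$ is *regular* for $(Z|Y)$ if $\mathcal L_E(Y,Z)\ll\mathcal L(Y)\otimes\mathrm{Leb}$.

Thus $\operatorname{sing}(Z|Y)<1$ means that the conditional law of $Z$ is non-singular with positive probability.

**Lemma 1.** (i) The event $\{(Y,Z)\notin N\}$ is regular, and no regular event has larger probability. Subevents and countable unions of regular events are regular.

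(ii) Let $Y'$ be a function of $Y$, and let $Z'=MZ+v(Y)$ with $M$ a linear surjection. Every event regular for $(Z|Y)$ is regular for $(Z'|Y')$. Hence $\operatorname{sing}(Z'|Y')\le\operatorname{sing}(Z|Y)$.

*Proof.* A regular event meets $\{(Y,Z)\in N\}$ with probability zero, and the rest of (i) follows from the definition. For (ii), Fubini's theorem shows that the preimage of an $\mathcal L(Y')\otimes\mathrm{Leb}$-null set under $(y,z)\mapsto(y',Mz+v(y))$ is $\mathcal L(Y)\otimes\mathrm{Leb}$-null. ∎

**Lemma 2.** (i) There are bounded functions $g_\delta\ge0$, with $\mathbb E\,g_\delta(Y)\to\operatorname{sing}(Z|Y)$ as $\delta\to0$, such that
$$\big|\mathbb E\{h(Y,Z+v(Y))-h(Y,Z)\,|\,Y\}\big|\le g_\delta(Y)\quad\text{a.s.}$$
whenever $0\le h\le1$ and $\|v(\cdot)\|\le\delta$.

(ii) If all sections $N'_y$ of a set $N'$ are Lebesgue null, then for any $v(\cdot)$ we have $\mathbb P\{(Y,Z+v(Y)+u)\in N'\}=0$ for almost every vector $u$.

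*Proof.* For (i), take
$$g_\delta(y)=1-\int p(y,z)\,dz+\sup_{\|u\|\le\delta}\int|p(y,z-u)-p(y,z)|\,dz.$$
The first two terms bound the contribution of the singular part, and the supremum bounds the rest. The limit follows from continuity of translation in $L^1$ and dominated convergence. For (ii), the integral of the probability over $u$ is $\mathbb E\,\mathrm{Leb}(N'_Y)=0$. ∎

## III. Problem setting

The system is
$$x_{k+1}=f(x_k,w_k),\tag{4}$$
where $f:\mathbf X\times\mathbf W\to\mathbf X$, the set $\mathbf X\subseteq\mathbb R^n$ is a neighbourhood of the origin, and $\mathbf W\subset\mathbb R^{n_w}$ is bounded. The disturbances are the coordinates on $\mathbf W^{\mathbb Z}$. The shift $\theta$ satisfies $w_j\circ\theta=w_{j+1}$, and $\mathcal F_k=\sigma(w_{<k})$.

**Assumption 1.** The sequence $(w_k)$ is stationary and ergodic. For all $L\ge1$ and $\lambda>0$, the event
$$\Gamma_{L,\lambda}=\{\|w_j\|\le\lambda\ \text{ for }-L\le j<0\}$$
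has positive probability. ◀

**Assumption 2.** The system is ISS: there are a $\mathcal{KL}$-function $\beta$ and a $\mathcal K$-function $\gamma$ such that every trajectory satisfies
$$\|x_k\|\le\beta(\|x_0\|,k)+\gamma\Big(\max_{0\le j<k}\|w_j\|\Big).\quad◀$$

An *initial state* is a bounded $\mathcal F_0$-measurable random variable in $\mathbf X$, for example a constant. Throughout, $C$ is a bounded subset of $\mathbf X$ containing a neighbourhood of the origin, and $x_0\in C$ means that $x_0$ takes its values in $C$.

**Assumption 3.** There is a bounded neighbourhood $\mathbf X_f\subseteq\mathbf X$ of the origin such that $f(x,w)=Ax+Dw\in\mathbf X_f$ for all $x\in\mathbf X_f$ and $w\in\mathbf W$, with $A$ Schur stable. ◀

*Remark 1.* The hypotheses of [1, Thm. 4] imply Assumptions 1–3. They also require continuous dynamics with additive disturbances, controllability of $(A,D)$, and i.i.d. disturbances with zero mean and a non-singular law.

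The terminal mode is the stationary ergodic sequence
$$\xi_k=\sum_{j\ge1}A^{j-1}Dw_{k-j},\qquad\pi=\mathcal L(\xi_0).$$
We measure the distance to it for the state and for the whole future trajectory:
$$\Delta_k(C)=\sup_{x_0\in C}\|\mathcal L(w_{<0},x_k)-\mathcal L(w_{<0},\xi_k)\|,$$
$$\bar\Delta_k(C)=\sup_{x_0\in C}\|\mathcal L(w_{<0},x_{\ge k},w_{\ge k})-\mathcal L(w_{<0},\xi_{\ge k},w_{\ge k})\|.$$
Including $w_{<0}$ amounts to averaging the distance between the conditional laws given the past. For $x_0\in C$ we have $\|\mathcal L(x_k)-\pi\|\le\Delta_k(C)\le\bar\Delta_k(C)$.

Let $\mathcal V=\operatorname{range}A^n$, let $\Pi$ be the projection onto $\mathcal V$ along $\ker A^n$, and put $\Pi'=I-\Pi$. Then $A$ is invertible on $\mathcal V$ and $\Pi$ is a polynomial in $A$. The response to $m$ disturbances is
$$r_m=\sum_{j=0}^{m-1}A^{m-1-j}Dw_j=\xi_m-A^m\xi_0.$$
For $m\ge n$, using Lebesgue measure on $\mathcal V$, define
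$$s_m=\operatorname{sing}(\Pi r_m\,|\,w_{<0},\Pi'r_m),\qquad\bar s_m=\operatorname{sing}(\Pi r_m\,|\,w_{<0},\Pi'r_m,w_{\ge m}).$$
For invertible $A$, these are the singular masses of $r_m$ given the past, and given both past and future.

The vector $A^m\xi_0$ lies in $\mathcal V$ and is a function of $w_{<0}$. With $Y_{k,m}=(w_{<k-m},\Pi'\xi_k)$, stationarity therefore gives, for every $k$,
$$s_m=\operatorname{sing}(\Pi\xi_k\,|\,Y_{k,m}),\qquad\bar s_m=\operatorname{sing}(\Pi\xi_k\,|\,Y_{k,m},w_{\ge k}).\tag{5}$$
By Lemma 1(ii), both sequences are non-increasing, and their limits $s$ and $\bar s$ satisfy $s\le\bar s$.

For systems without a terminal mode we use an alternative to Assumption 3. Let $\varphi_m(x,b)$ be the state reached from $x$ under a block $b\in\mathbf W^m$.

**Assumption 4.** There are $m\ge1$, an open set $U_0\subseteq\mathbf W^m$ and $b^*\in U_0$ with the following properties.

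(i) The map $\varphi_m$ is $C^1$ near $(0,b^*)$, and $\partial_b\varphi_m(0,b^*)$ has rank $n$.

(ii) Put $\mathbf b=(w_0,\dots,w_{m-1})$ and $Y=(w_{<0},w_{\ge m})$, and let $p$ be the density of Section II-B for $(\mathbf b|Y)$. The event $\{p(Y,\cdot)>0\text{ a.e. on }U_0\}$ meets every $\Gamma_{L,\lambda}$ with positive probability. ◀

## IV. Main results

Assumptions 1 and 2 hold throughout this section. Both theorems start from the following observation.

**Lemma 3.** For any $C$ and $\delta>0$ there is an event $\Gamma=\Gamma_{L,\lambda}$ such that $\|x_k\|\le\delta$ on $\theta^{-k}\Gamma$, for all $x_0\in C$ and $k\ge L$. Almost surely $\theta^{-k}\Gamma$ occurs for infinitely many $k\ge L$.

*Proof.* By ISS, all trajectories from $C$ are bounded by one constant $M$. Choose $L,\lambda$ with $\beta(M,L)+\gamma(\lambda)\le\delta$ and apply ISS from time $k-L$. The second claim follows from the ergodic theorem. ∎

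### A. Systems with a linear terminal mode

Let Assumption 3 hold. Apply Lemma 3 with $\mathbb B_\delta\subseteq\mathbf X_f$, and let $\tau$ be the first $k\ge L$ for which $\theta^{-k}\Gamma$ occurs. Then $\tau<\infty$ a.s., $\{\tau\le k\}\in\mathcal F_k$, and $x_k\in\mathbf X_f$ for all $k\ge\tau$ and $x_0\in C$.

**Proposition 1.** If
$$\operatorname{sing}(\Pi r_m\,|\,w_{<0},w_{\ge m})<1\quad\text{for some }m\ge1,\tag{6}$$
then $\bar s=0$. Otherwise $\bar s=1$.

*Proof.* If (6) fails, Lemma 1(ii) gives $\bar s_m=1$ for all $m\ge n$.

If (6) holds, let $E$ be a regular event of positive probability for the pair in (6). Fix $k$ and $0\le j\le k-m-n$. By stationarity, $\theta^{-j}E$ is regular for $(\Pi r_m\circ\theta^j\,|\,w_{<j},w_{\ge j+m})$. Moreover,
$$\Pi r_k=A^{k-j-m}(\Pi r_m\circ\theta^j)+v(w_{<j},w_{\ge j+m})$$
for some function $v$.

Since $A^n\Pi'=0$, the vector $\Pi'r_k$ depends only on $w_{k-n},\dots,w_{k-1}$. Hence $(w_{<0},\Pi'r_k,w_{\ge k})$ is a function of $(w_{<j},w_{\ge j+m})$. By Lemma 1(ii), each $\theta^{-j}E$ is regular for the pair defining $\bar s_k$. So is their union, and ergodicity gives
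$$\bar s_k\le1-\mathbb P\Big(\bigcup_{j=0}^{k-m-n}\theta^{-j}E\Big)\to0.\quad∎$$

**Lemma 4.** Let $k\ge l\ge m\ge n$. Put $\delta_l=\rho\|A^l\|$, where the constant $\rho$ bounds $\|x-\xi_0\|$ for $x\in\mathbf X_f$. Let $g_\delta$ be given by Lemma 2 for $(\Pi\xi_0|Y_{0,m})$. Then, for $x_0\in C$ and $0\le h\le1$,
$$\big|\mathbb E\{h(w_{<0},x_k)-h(w_{<0},\xi_k)\,|\,Y_{k,m}\}\big|\le\mathbf 1_{\{\tau>k-l\}}+g_{\delta_l}(Y_{k,m}).\tag{7}$$
The same holds for functions of $(w_{<0},x_{\ge k},w_{\ge k})$, with $Y_{k,m}$ replaced by $(Y_{k,m},w_{\ge k})$ and $g_\delta$ changed accordingly.

*Proof.* Put
$$v=\mathbf 1_{\{\tau\le k-l\}}A^l(x_{k-l}-\xi_{k-l}).$$
Then $v\in\mathcal V$ and $\|v\|\le\delta_l$. The vector $v$, the event $\{\tau\le k-l\}$ and the past $w_{<0}$ are all determined by $Y_{k,m}$. On that event,
$$x_k=\Pi'\xi_k+(\Pi\xi_k+v),$$
so Lemma 2(i) and stationarity give (7). On the same event, $x_{\ge k}$ and $\xi_{\ge k}$ are obtained from $(x_k,w_{\ge k})$ and $(\xi_k,w_{\ge k})$ by the same linear recursion. This gives the second claim. ∎

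**Theorem 1.** Under Assumptions 1, 2 and 3:

(a) For every $C$,
$$\lim_{k\to\infty}\Delta_k(C)=s,\qquad\lim_{k\to\infty}\bar\Delta_k(C)=\begin{cases}0&\text{if (6) holds,}\\1&\text{otherwise.}\end{cases}$$

(b) We have $s=0$ if and only if, for every initial state and every bounded $h$,
$$\frac1k\sum_{j=1}^k\big[h(w_{<0},x_j)-h(w_{<0},\xi_j)\big]\to0\quad\text{a.s.}\tag{8}$$
In that case (1) holds uniformly over $x_0\in C$, and (2) holds for every bounded $h$.

(c) If (6) holds, then $s=0$ and (2) holds for every initial state and every $\pi$-integrable $h$.

*Proof.* (a) Taking expectations in (7) gives
$$\Delta_k(C)\le\mathbb P\{\tau>k-l\}+\mathbb E\,g_{\delta_l}(Y_{0,m}).$$
Letting $k$, then $l$, then $m$ tend to infinity yields $\limsup_k\Delta_k(C)\le s$.

For the reverse inequality, fix $k\ge n$ and let $N$ carry the singular part for $(\Pi\xi_k|Y_{k,k})$. By (5), the probability that $(w_{<0},\Pi'\xi_k,\Pi\xi_k)\in N$ is $s_k$. For a constant $x_0=u\in\mathcal V\cap C\cap\mathbf X_f$,
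$$\Pi'x_k=\Pi'\xi_k,\qquad\Pi x_k=\Pi\xi_k-A^k\xi_0+A^ku.$$
Since $A$ is invertible on $\mathcal V$, Lemma 2(ii) shows that $(w_{<0},\Pi'x_k,\Pi x_k)\notin N$ a.s., for almost every such $u$. Hence $\Delta_k(C)\ge s_k\ge s$.

Adding $w_{\ge k}$ to the conditioning variables in both arguments gives $\bar\Delta_k(C)\to\bar s$. Proposition 1 identifies $\bar s$.

(b) Suppose $s=0$. We may take $0\le h\le1$. The $j$th summand $H_j$ in (8) is $\mathcal F_j$-measurable, and
$$H_j-\mathbb E\{H_j|\mathcal F_{j-m}\}=\sum_{i=0}^{m-1}\big(\mathbb E\{H_j|\mathcal F_{j-i}\}-\mathbb E\{H_j|\mathcal F_{j-i-1}\}\big).$$
For each $i$, the terms on the right form a bounded martingale difference sequence in $j$, so their averages tend to zero. By (7), for $j\ge l$,
$$|\mathbb E\{H_j|\mathcal F_{j-m}\}|\le\mathbf 1_{\{\tau>j-l\}}+\mathbb E\{g_{\delta_l}(Y_{0,m})|\mathcal F_{-m}\}\circ\theta^j.$$
The ergodic theorem now gives $\limsup_k|k^{-1}\sum_{j=1}^kH_j|\le\mathbb E\,g_{\delta_l}(Y_{0,m})$ a.s. Letting $l$ and then $m$ tend to infinity proves (8). Statement (1) follows from (a). For bounded $h$, statement (2) follows from (8) and the ergodic theorem for $\xi$.

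Conversely, suppose (8) holds. Let $N_k$ carry the singular part for $(\Pi r_k|w_{<0},\Pi'r_k)$, and let $h(y,x)$ be the indicator that $(y,\Pi'x,\Pi x)\in\bigcup_{k\ge n}N_k$. From $x_0=0$ we have $x_k=r_k$, so $\mathbb E\,h(w_{<0},x_k)\ge s$ for $k\ge n$. From almost every small $x_0=u\in\mathcal V$, Lemma 2(ii) gives $h(w_{<0},x_k)=0$ a.s. for all $k$. Subtracting (8) for these two initial states and taking expectations gives $s=0$.

(c) We have $s\le\bar s=0$. The set of sequences whose $h$-averages converge to $\int h\,d\pi$ is shift invariant, and it contains $\xi_{\ge k}$ a.s. It therefore contains $x_{\ge0}$ with probability at least $1-\bar\Delta_k(C)$ for every $k$, and this bound tends to 1. ∎

The conditions can be checked directly on the disturbances. Consider the rank condition
$$\operatorname{rank}\,[\,zI-A\ \ D\,]=n\quad\text{for all complex }z\ne0,\tag{9}$$
which allows uncontrollable modes only at zero.

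**Corollary 1.** Under Assumptions 1, 2 and 3:

(i) If (9) fails, then $s=1$.

(ii) If (9) holds and the law of $w_0$ given $w_{<0}$ has a density a.s., then $s=0$.

(iii) If (9) holds and the law of $(w_0,\dots,w_{n-1})$ given all other disturbances is non-singular with positive probability, then (6) holds.

(iv) For i.i.d. disturbances, (6) is equivalent to (1) for all constant initial states. It is also equivalent to (2) for all constant initial states and all $\pi$-integrable $h$. If $\mathcal L(w_0)$ is non-singular, these statements are equivalent to (9).

*Proof.* Let $\mathcal R$ be the reachable subspace of $(A,D)$. By the Hautus test, (9) says that $A$ induces a nilpotent map on $\mathbb R^n/\mathcal R$, that is, $\mathcal V\subseteq\mathcal R$.

If this fails, each $\Pi r_m$ lies in the proper subspace $\mathcal V\cap\mathcal R$ of $\mathcal V$, which gives (i).

In (ii), stationarity and the chain rule give $(w_0,\dots,w_{n-1})$ a density conditional on $w_{<0}$. Hence $r_n$ has a conditional density on $\mathcal R=\mathcal V\oplus\Pi'\mathcal R$, and Fubini's theorem gives $s_n=0$.

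In (iii), the linear map from the block to $\Pi r_n$ is onto $\mathcal V$, so Lemma 1(ii) applies.

In (iv), sufficiency of (6) is Theorem 1. If (6) fails, independence implies that a single Lebesgue null set $N\subset\mathcal V$ carries all the laws $\mathcal L(\Pi r_k)$. From $x_0=0$, a.s. $\Pi x_k\in N$ for all $k\ge1$. From almost every small $x_0\in\mathcal V$, a.s. this happens for no $k$. Neither (1), nor (2) with $h=\mathbf 1_N\circ\Pi$, can hold for both initial states. The last claim follows from (i) and (iii). ∎

Part (iv) contains [1, Thm. 4], and shows that (9) is the weakest possible replacement for its controllability assumption.

*Remark 2.* For dependent disturbances, the necessity statements concern convergence conditional on the past. We do not claim that $s=0$ is necessary for the unconditional limit (1).

### B. Systems without a terminal mode

Now let Assumption 4 hold in place of Assumption 3. Trajectories driven by the same disturbances need no longer approach each other, so a different argument is required.

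Choose $n$ coordinates of $b$ with respect to which $\partial_b\varphi_m(0,b^*)$ is invertible, and let $b''$ denote the remaining coordinates. By the inverse function theorem, the map $(x,b)\mapsto(x,\varphi_m(x,b),b'')$ has a local $C^1$ inverse $(x,c)\mapsto(x,T_x(c))$, where $c=(z,b'')$.

Hence there are $\delta>0$, a closed cube $S$ of volume $|S|>0$, an open ball $U\ni b^*$ and $J_0>0$ such that, for $x\in\mathbb B_\delta$ and $c\in S$,
$$\varphi_m(x,T_x(c))=z,\qquad U\subseteq T_x(S)\subseteq U_0,\qquad J_x(c):=|\det T_x'(c)|\ge J_0.$$

**Lemma 5.** Let $x,x'$ range over $\mathcal F_0$-measurable states in $\mathbb B_\delta$.

(i) For each $\Gamma=\Gamma_{L,\lambda}$ there are $\varepsilon>0$ and an event $\Gamma'\subseteq\Gamma$ in $\mathcal F_0$, with $\mathbb P(\Gamma')>0$, such that for all $x,x'$ and $0\le h\le1$,
$$\big|\mathbb E\{h(Y,\varphi_m(x,\mathbf b))-h(Y,\varphi_m(x',\mathbf b))\,|\,\mathcal F_0\}\big|\le1-\varepsilon\quad\text{a.s. on }\Gamma'.$$

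(ii) If $E\subseteq\{\mathbf b\in U\}$ is regular for $(\mathbf b|Y)$, there is a function $\kappa_E(t)$, tending to 0 as $t\to0$, such that $\|x-x'\|\le t$ implies
$$\|\mathcal L_E(Y,\varphi_m(x,\mathbf b))-\mathcal L_E(Y,\varphi_m(x',\mathbf b))\|\le\kappa_E(t).$$

*Proof.* (i) Consider the events
$$G_i=\big\{\mathrm{Leb}\{b\in U_0:p(Y,b)<1/i\}\le J_0|S|/3\big\}.$$
Since $U_0$ is bounded, their union contains the event in Assumption 4(ii). Fix $i$ with $\mathbb P(\Gamma\cap G_i)>0$.

Given $Y$, the states $x,x'$ are fixed. The conditional law of $\varphi_m(x,\mathbf b)$ dominates the image, under $c\mapsto z$, of the measure on $S$ with density $p(Y,T_x(c))J_x(c)$. On $G_i$, this density is at least $J_0/i$ outside a set of volume at most $|S|/3$. The same holds for $x'$.

On $G_i$ the two conditional laws therefore share a part of mass at least $\varepsilon_0=J_0|S|/(3i)$. Consequently, the left side in (i) is at most $1-\varepsilon_0\mathbb P(G_i|\mathcal F_0)$. Take
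$$\Gamma'=\Gamma\cap\{\varepsilon_0\mathbb P(G_i|\mathcal F_0)\ge\varepsilon\}.$$
Because $\Gamma\in\mathcal F_0$, this event has positive probability for small $\varepsilon$.

(ii) The measure $\mathcal L_E(Y,\mathbf b)$ has a density $p_E(y,b)$ that vanishes for $b\notin U$. Thus $\mathcal L_E(Y,\varphi_m(x,\mathbf b))$ is the image, under $(y,c)\mapsto(y,z)$, of the measure with density $q_{y,x(y)}(c)$, where
$$q_{y,a}(c)=p_E(y,T_a(c))J_a(c).$$
For $\psi\in L^1(U)$, extended by zero, the map $a\mapsto(\psi\circ T_a)J_a$ is continuous from $\mathbb B_\delta$ to $L^1(S)$. This is clear for continuous $\psi$ with compact support in $U$. It extends to all $\psi$ by density, since each map $\psi\mapsto(\psi\circ T_a)J_a$ is an isometry. By compactness of $\mathbb B_\delta$ and dominated convergence, we may take
$$\kappa_E(t)=\mathbb E\sup_{a,a'\in\mathbb B_\delta,\ \|a-a'\|\le t}\|q_{Y,a}-q_{Y,a'}\|_{L^1(S)}.\quad∎$$

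For a Markov chain, one would now repeat coupling attempts until one succeeds. Here a failed attempt leaves two different disturbance histories, and their influence may persist. The next lemma avoids this by driving both trajectories with the same disturbances.

**Lemma 6.** For any initial states $x_0,x_0'$ and any event $E$,
$$\|\mathcal L_E(w_{<0},x_k,w_{\ge k})-\mathcal L_E(w_{<0},x_k',w_{\ge k})\|\to0.$$

*Proof.* On the space of paths $(w_{<0},(x_j,w_j)_{j\ge0})$, let $\mathcal T_k$ be generated by $w_{<0}$ and the coordinates with $j\ge k$. Take $\mathcal A\in\bigcap_k\mathcal T_k$, and let $H,H'$ be its indicators along the two trajectories. By (3), it suffices to prove that $H=H'$ a.s.

Take $\Gamma$ from Lemma 3, for the present $\delta$ and a set $C$ containing both initial states. Take $\Gamma'$ and $\varepsilon$ from Lemma 5(i). Let $k\ge L$. Since $\mathcal A\in\mathcal T_{k+m}$, there is one function $h_k$ such that
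$$H=h_k(w_{<0},w_{\ge k+m},x_{k+m}),\qquad H'=h_k(w_{<0},w_{\ge k+m},x'_{k+m}).$$
Apply Lemma 5(i), shifted by $k$, to the states $x_k\mathbf 1_{\theta^{-k}\Gamma}$ and $x'_k\mathbf 1_{\theta^{-k}\Gamma}$. This gives
$$|\mathbb E\{H-H'|\mathcal F_k\}|\le1-\varepsilon\quad\text{a.s. on }\theta^{-k}\Gamma'.$$
By ergodicity, these events occur infinitely often a.s. By Lévy's theorem, the left side converges a.s. to $|H-H'|$. This limit lies in $\{0,1\}$, so it is 0. ∎

**Theorem 2.** Under Assumptions 1, 2 and 4, there is a probability measure $\mu$ on $\mathbf X\times\mathbf W^{\mathbb N}$ such that, for every $C$,
$$\sup_{x_0\in C}\|\mathcal L(x_k,w_{\ge k})-\mu\|\to0.\tag{10}$$
It is invariant and ergodic for $\Theta(x,w_0,w_1,\dots)=(f(x,w_0),w_1,\dots)$. If $\pi$ is its marginal on $\mathbf X$, then (1) and (2) hold for every initial state and every $\pi$-integrable $h$.

*Proof. Uniformity.* Take $\Gamma$ from Lemma 3, and let $N$ carry the singular part for $(\mathbf b|Y)$. The event
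$$E=\Gamma\cap\{\mathbf b\in U\}\cap\{(Y,\mathbf b)\notin N\}$$
is regular. Its probability is $\mathbb E\{\mathbf 1_\Gamma\int_Up(Y,b)\,db\}>0$. Let $\sigma$ be the first $j\ge L$ for which $\theta^{-j}E$ occurs. Then $\sigma<\infty$ a.s.

Fix $j\ge L$. For an $\mathcal F_j$-measurable state $z\in\mathbb B_\delta$, let $z_k$ be the trajectory that starts from $z$ at time $j$, and put
$$\Lambda_k(z)=\mathcal L_{\{\sigma=j\}}(w_{<j},z_k,w_{\ge k}),\qquad k\ge j+m.$$
Choose a finite $t$-net $a_1,\dots,a_M$ of $\mathbb B_\delta$, and let $\hat z$ be the first net point nearest to $z$. Since $\{\sigma=j\}\subseteq\theta^{-j}E$, Lemma 5(ii), shifted by $j$, gives
$$\|\Lambda_k(z)-\Lambda_k(\hat z)\|\le\kappa_j(t).$$
Here $\kappa_j(t)\to0$ as $t\to0$, and $\kappa_j$ depends on neither $z$ nor $k$.

The events $\{\hat z=a_i\}$ are determined by the coordinate $w_{<j}$ of $\Lambda_k$. Splitting according to these events gives
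$$\|\Lambda_k(z)-\Lambda_k(0)\|\le\kappa_j(t)+\sum_{i=1}^M\|\Lambda_k(a_i)-\Lambda_k(0)\|.$$
The sum tends to zero by Lemma 6, shifted by $j$. As $t$ is arbitrary, $\sup_z\|\Lambda_k(z)-\Lambda_k(0)\|\to0$.

For $x_0\in C$, the measure $\mathcal L_{\{\sigma=j\}}(x_k,w_{\ge k})$ is a marginal of $\Lambda_k(x_j\mathbf 1_{\theta^{-j}\Gamma})$. Summing over $j\le j_0$ shows that
$$d_k(C):=\sup_{x_0,x_0'\in C}\|\mathcal L(x_k,w_{\ge k})-\mathcal L(x_k',w_{\ge k})\|$$
satisfies $\limsup_kd_k(C)\le\mathbb P\{\sigma>j_0\}$. Hence $d_k(C)\to0$.

*Existence.* Enlarge $C$ to contain the bounded set of states reachable from 0. Let $\mu_k=\mathcal L(x_k,w_{\ge k})$ for $x_0=0$. By stationarity, $\mu_{k+l}$ is the corresponding law at time $k$ for the initial state $x_l\circ\theta^{-l}\in C$. Thus $\|\mu_{k+l}-\mu_k\|\le d_k(C)$, and $\mu_k$ converges in total variation to a probability measure $\mu$. This proves (10). Since $\mu_{k+1}$ is the image of $\mu_k$ under $\Theta$, the limit is invariant.

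*Ergodicity.* Let $\Theta^{-1}\mathcal A=\mathcal A$, and put $H(x_0)=\mathbf 1_{\mathcal A}(x_0,w_{\ge0})$. This equals $\mathbf 1_{\mathcal A}(x_k,w_{\ge k})$ for every $k$. Lemma 6, applied to the event $\{H(x_0)>H(x_0')\}$ and then with the states exchanged, shows that $H(x_0)=H(x_0')$ a.s. for any two initial states. Therefore
$$H(0)=H(f(0,w_{-1}))\circ\theta=H(0)\circ\theta\quad\text{a.s.}$$
Ergodicity of the disturbances makes $H(0)$ constant. Hence $\mu(\mathcal A)=\lim_k\mu_k(\mathcal A)=\mathbb E\,H(0)\in\{0,1\}$.

Finally, the points whose $\Theta$-orbits satisfy (2) form an invariant set of $\mu$-measure 1. By (10), it contains $(x_0,w_{\ge0})$ a.s. ∎

### C. Examples

*Example 1 (Independence cannot simply be omitted).* Let $\eta_k$ be i.i.d., equal to 0 with probability $q\in(0,1)$ and otherwise uniform on $[-1,1]$. Take
$$x_{k+1}=\tfrac12x_k+w_k,\qquad w_k=\eta_{k+1}-\tfrac12\eta_k.$$
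With $\mathbf W=[-\frac32,\frac32]$ and $\mathbf X_f=[-3,3]$, all hypotheses of [1, Thm. 4] hold except independence. The disturbances are 1-dependent, and every block has a non-singular law even given the past.

Here $\xi_k=\eta_k$, so (5) gives $s=q$. Also $x_k=\eta_k+2^{-k}(x_0-\eta_0)$. For a constant $x_0\ne0$ we get $\mathbb P\{x_k=0\}=0$, whereas $\pi(\{0\})=q$. Both (1) and (2) fail. Thus the future cannot be dropped from the conditioning in (6), and $s$ can take any value in $(0,1)$.

*Example 2 (Long memory).* Let $w_k=\tanh e_k$, where $e_k$ is a centred stationary scalar Gaussian sequence with an a.e. positive spectral density $\chi$. Assumption 1 holds. By classical interpolation theory [18], the errors in interpolating a block from the remaining values correspond to the trigonometric polynomials $P$ with frequencies in that block and $\int|P|^2/\chi<\infty$.

If $1/\chi$ is integrable, every block of $(e_k)$ therefore has a non-degenerate Gaussian law given the rest. Then Assumption 4(ii) holds for any open $U_0\subseteq(-1,1)^m$, and (9) implies (6). This covers fractional Gaussian noise of every Hurst index. The same spectral condition appears in the uniqueness theory of [5].

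If instead $\chi(t)=\exp(-|t|^{-1/2})$ on $[-\pi,\pi]$, every block is determined by the rest. Since $\log\chi$ is integrable, $e_0$ still has a density given its past [18]. Under (9), with $\mathcal V\ne\{0\}$, we obtain $s=0$ and $\bar s=1$.

*Example 3 (No mixing and no rate).* Take $x_{k+1}=x_k/2+w_k$ with $w_k=a_k\eta_k$. Here the $\eta_k$ are i.i.d. uniform on $[-1,1]$, and $a_k\in\{0,1\}$ is a stationary ergodic sequence independent of them, with $\mathbb P\{a_0=1\}>0$. Assumptions 1–4 and (6) hold. The sequence $a_k$ may be periodic with a random phase, in which case $(w_k)$ is not mixing.

Since $s=0$, the measure $\pi$ has a density. From $x_0=0$ it follows that
$$\|\mathcal L(x_k)-\pi\|\ge\mathbb P\{a_0=\dots=a_{k-1}=0\}.$$
For stationary renewal sequences, the right side can decay arbitrarily slowly.

## V. Implications for convergence of stochastic MPC under dependent disturbances

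We return to the two controllers studied in [1], for the plant
$$x_{k+1}=Ax_k+Bu_k+Dw_k,$$
with $\mathbf W$ a bounded neighbourhood of the origin. Each controller is designed from a nominal zero-mean i.i.d. model. The actual disturbances lie in $\mathbf W$ but need not follow that model. Assumptions 2 and 3 concern only the closed-loop map, so this mismatch does not affect them. Below, $K$ is the Riccati gain for the stage cost $x^\top Qx+u^\top Ru$, and the terminal mode is defined with $A+BK$ in place of $A$.

### A. Affine disturbance feedback

The controller of Goulart and Kerrigan [15] minimizes an expected quadratic cost over policies affine in past disturbances. It imposes state, input and terminal constraints robustly. We take the version in [1, Sec. V-A], with the Riccati terminal cost and a terminal set $\mathbf X_f$ that is a neighbourhood of the origin, admissible and robustly invariant under $u=Kx$.

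The closed loop is ISS on the feasible set [15], and the MPC law equals $Kx$ on $\mathbf X_f$ [1, proof of Prop. 2]. Neither fact uses controllability of $(A+BK,D)$. Thus Assumptions 2 and 3 hold.

**Theorem 3.** Let the actual disturbances satisfy Assumption 1. For every feasible initial state, a.s. $u_k=Kx_k$ for all large $k$, and
$$\frac1k\sum_{j=1}^k(x_j^\top Qx_j+u_j^\top Ru_j)\to\int x^\top(Q+K^\top RK)x\,\pi(dx).$$
All conclusions of Theorem 1 hold. In particular, if $s=0$, then for every set $\mathcal A$ of state–input pairs, $\mathbb P\{(x_k,u_k)\in\mathcal A\}$ converges to $\pi\{x:(x,Kx)\in\mathcal A\}$, and so does the fraction of time spent in $\mathcal A$, almost surely.

*Proof.* For $k\ge\tau$ we have $u_k=Kx_k$ and $x_k-\xi_k=(A+BK)^{k-\tau}(x_\tau-\xi_\tau)\to0$. Both sequences are bounded, so the ergodic theorem gives the average cost. The remaining claims follow from Theorem 1 and $\tau<\infty$. ∎

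### B. Striped disturbance feedback

The controller of [16] applies $u=Kx+c^*(x)$, where $c^*(x)$ comes from a quadratic program with constraints tightened offline. When its feasible set is bounded, the closed loop is ISS and $c^*$ vanishes near the origin [1, Thm. 6 and proof of Prop. 4]. The next result uses only these two properties. It does not require the region where $c^*=0$ to be invariant, so the constraints may become active infinitely often.

**Theorem 4.** Suppose that an MPC law gives an ISS closed loop and equals $Kx$ near the origin, and that $(A+BK,D)$ is controllable. Let the disturbances satisfy Assumption 1, and Assumption 4(ii) with $m=n$ and $0\in U_0$. Then the conclusions of Theorem 2 hold. In particular, the time average of any bounded stage cost converges a.s. to a constant that does not depend on the initial state.

*Proof.* For $(x,b)$ near $(0,0)$, the trajectory stays for $n$ steps in the region where $u=Kx$. There $\varphi_n$ is linear, and $\partial_b\varphi_n$ is the controllability matrix of $(A+BK,D)$, up to the order of its columns. Assumption 4(i) holds with $b^*=0$, so Theorem 2 applies. ∎

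*Remark 3.* Chance constraints calibrated to the nominal model need not hold at the same level for the actual disturbances. Theorem 4 shows that their violation frequencies converge to deterministic limits.

## VI. Conclusions

For ISS systems with a stable linear terminal mode, and bounded stationary ergodic disturbances with long small runs, the limiting distance to the terminal mode conditional on the past is a singular mass of the disturbance response. This gives exact conditions for convergence of the state law, of bounded time averages and of the whole future trajectory, with no mixing assumption. Under local rank and positivity conditions, convergence to a stationary regime also holds without a terminal mode. It remains open whether $s=0$ alone implies the law of large numbers for unbounded integrable functions.

## References

[1] D. Muñoz-Carpintero and M. Cannon, "On the convergence of stochastic MPC to terminal modes of operation," arXiv:1903.06970, 2019.

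[2] D. Muñoz-Carpintero and M. Cannon, "Convergence of stochastic nonlinear systems and implications for stochastic model predictive control," *IEEE Trans. Automatic Control*, vol. 66, 2021.

[3] M. Lorenzen, F. Dabbene, R. Tempo, and F. Allgöwer, "Constraint-tightening and stability in stochastic model predictive control," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[4] M. Hairer and A. Ohashi, "Ergodic theory for SDEs with extrinsic memory," *Ann. Probab.*, vol. 35, 2007.

[5] M. Hairer, "Ergodic properties of a class of non-Markovian processes," arXiv:0708.3338, 2007.

[6] M. Varvenne, "Rate of convergence to equilibrium for discrete-time stochastic dynamics with memory," arXiv:1709.06413, 2017.

[7] M. Rásonyi, "Rate estimates for total variation distance with applications," arXiv:2412.04013, 2024.

[8] B. Gerencsér and M. Rásonyi, "On stochastic stability of systems driven by red noise," arXiv:2608.09589, 2026.

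[9] S. Kuksin and A. Shirikyan, "Markovian reduction and exponential mixing in total variation for random dynamical systems," arXiv:2507.09707, 2025.

[10] P. Gao and S. Kuksin, "Long-time behaviour of dynamical systems driven by bounded mixing noises," arXiv:2607.05981, 2026.

[11] K. B. Athreya and S. G. Pantula, "Mixing properties of Harris chains and autoregressive processes," *J. Appl. Probab.*, vol. 23, 1986.

[12] Y. Derriennic, "Lois « zéro ou deux » pour les processus de Markov. Applications aux marches aléatoires," *Ann. Inst. H. Poincaré B*, vol. 12, 1976.

[13] X. T. Tong and R. van Handel, "Conditional ergodicity in infinite dimension," *Ann. Probab.*, vol. 42, 2014.

[14] A. Shirikyan, "Controllability implies mixing I. Convergence in the total variation metric," arXiv:1803.01892, 2018.

[15] P. J. Goulart and E. C. Kerrigan, "Input-to-state stability of robust receding horizon control with an expected value cost," *Automatica*, vol. 44, no. 4, pp. 1171–1174, 2008.

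[16] B. Kouvaritakis, M. Cannon, and D. Muñoz-Carpintero, "Efficient prediction strategies for disturbance compensation in stochastic MPC," *Int. J. Systems Science*, vol. 44, no. 7, pp. 1344–1353, 2013.

[17] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

[18] Yu. A. Rozanov, *Stationary Random Processes*. Holden-Day, 1967.
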